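\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Existence of Ordinal MMS Allocations of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 1-out-of-$d$ maximin share (MMS) relaxes the maximin share of $n$ agents by having each agent split the items into $d \geq n$ bundles. For additive goods, slightly more than $n$ bundles always suffice, however many items there are. We ask how many bundles are needed for $m$ items of additive mixed manna. We assume that some agent has a non-negative MMS guarantee, since otherwise extra bundles relax nothing. For $n \geq 3$, we prove that the answer is less than $\sqrt{(n-2)m}+n/2$ for all $m \geq n$, and more than $\sqrt{(n-2)m}-n+1$ once $m$ is large in terms of $n$. For three agents our answer is exact: $d$ bundles always suffice if and only if $m \leq d^2-1$ when $d \in \{3,4\}$, and if and only if $m \leq d^2-2$ when $d \geq 5$. If instead $m$ is unrestricted and each agent values at most $c \geq 3$ items negatively, the answer lies between $c+n-2$ and $c+2n-3$. In all of our counterexamples, every share is positive and no allocation gives every agent positive utility.
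\end{abstract}

\section{Introduction}

When indivisible items are divided among $n$ agents, it may be impossible to give each agent a $1/n$ fraction of the total utility. A standard substitute is the maximin share (MMS) of Budish \cite{budish}, the utility that an agent secures by splitting the items into $n$ bundles and keeping the worst. Even this can be unattainable with additive utilities \cite{KPW}. One remedy is to have each agent split the items into $d \geq n$ bundles, which gives the \emph{1-out-of-$d$} or \emph{ordinal} maximin share. For additive goods this works very well: $d=2n-2$ always suffices \cite{AS}, and so does $d=n+O(\log^2 n)$ \cite{FG}, whatever the number $m$ of items.

Less is known for mixed manna, where items may have either sign and all of them must be allocated. Hsu \cite{hsu} proved that an MMS allocation exists if $m \leq n+5$ and some agent is \emph{non-negative}, meaning that its MMS guarantee is non-negative. Hsu also proved that three agents and eight items always admit one. The three-agent proof studies the graph that records which bundles of two agents' maximin partitions are disjoint, and shows that two edges in this graph force an MMS allocation.

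One can force disjoint bundles by using more bundles as well as by having fewer items. This suggests that these results are the case $d=n$ of a trade-off between $d$ and $m$, and leads to our question: \emph{how many bundles are needed for $m$ items of mixed manna?} We find that the answer grows like $\sqrt{m}$, and we determine the leading constant for every $n \geq 3$.

Our general existence proof extends the reduction rule of \cite{hsu} for bundles of size at most two to bundles of any size. Our counterexamples come from Latin squares and from lines in a grid. We arrange that only a few very structured sets can appear in an acceptable allocation, and we identify these sets by solving linear equations modulo 1.

\subsection{Our Contribution}

All utility functions in this paper are additive. Let $D(n,m)$ be the least $d \geq n$ such that every instance with $n$ agents, at most $m$ items, and a non-negative agent admits a 1-out-of-$d$ MMS allocation. Some hypothesis on signs is needed. If all agents are negative, then increasing $d$ can only raise the shares, so a chores instance without an MMS allocation \cite{FST} fails for every $d \geq n$.

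\begin{theorem}\label{thm:main}
The following hold for $n \geq 3$.
\begin{enumerate}
\item $D(n,m) < \sqrt{(n-2)m}+n/2$ for all $m \geq n$.
\item $D(n,m) > \sqrt{(n-2)m}-n+1$ for all $m$ that are sufficiently large in terms of $n$.
\item For each $\varepsilon>0$, there is $\gamma>0$ depending only on $\varepsilon$ such that $D(n,m) \geq \gamma\sqrt{nm}$ whenever $m \geq n^{1+\varepsilon}$.
\end{enumerate}
\end{theorem}

For three agents, we determine the whole trade-off. The case $d=3$ of the next theorem is known \cite{FST,hsu}, and it turns out to be one of two exceptions to the general pattern.

\begin{theorem}\label{thm:three}
Let $m_d=d^2-1$ for $d \in \{3,4\}$ and $m_d=d^2-2$ for $d \geq 5$. Every 3-agent instance with at most $m_d$ items and a non-negative agent admits a 1-out-of-$d$ MMS allocation. Some 3-agent instance with $m_d+1$ items and only non-negative agents admits none.
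\end{theorem}

The last result shows how the goods setting turns into the mixed one. Up to an additive term linear in $n$, each chore costs one bundle.

\begin{theorem}\label{thm:chores}
Let $n,c \geq 3$. Consider the $n$-agent instances, with any number of items, that contain a non-negative agent and in which each agent assigns negative utility to at most $c$ items. All of them admit a 1-out-of-$(c+2n-3)$ MMS allocation. Some of them admit no 1-out-of-$(c+n-3)$ MMS allocation.
\end{theorem}

In each of our counterexamples, all shares are positive and every allocation leaves some agent with non-positive utility. The lower bounds therefore remain true if the agents ask for only an arbitrarily small positive fraction of their 1-out-of-$d$ shares.

\subsection{Related Work}

\textbf{Mixed manna.} Kulkarni, Mehta, and Taki \cite{KMT} gave an instance with three agents and 15 items in which no positive fraction of the MMS can be guaranteed. Our construction for $d=3$ achieves this with nine items, which is optimal by \cite{hsu}.

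Hosseini, Searns, and Segal-Halevi \cite[Appendix C]{HSSchores} asked whether any ordinal approximation can be guaranteed for mixed manna, and answered no. Their Proposition C.1 asserts that the 15-item instance has no 1-out-of-$d$ MMS allocation for any $d$. This cannot hold as stated when empty bundles are allowed. Each agent in that instance values the set of all items positively, so for $d>15$ every share is zero, and giving everything to one agent meets the shares. Theorem \ref{thm:three} establishes their conclusion that no single $d$ works for all instances, and shows exactly how the instances must grow with $d$. We know of no earlier work on the dependence of $d$ on $m$ for mixed manna.

\textbf{Ordinal shares of goods.} Aigner-Horev and Segal-Halevi \cite{AS} obtained $d=2n-2$ by the lone divider method with envy-free matchings, which we also use. Later bounds include $\lfloor 3n/2 \rfloor$ \cite{HSSgoods}, $n+O(\sqrt{n\log n})$ \cite{EGalmost}, and $n+O(\log^2 n)$ \cite{FG}. Farhat \cite{farhat} showed that $n+O(1)$ bundles do not suffice.

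\textbf{Limited number of items.} For goods and $d=n$, Feige, Sapir, and Tauber \cite{FST} proved existence for $m \leq n+5$ and gave a counterexample with three agents and nine goods. Hummel \cite{hummel} extended the range of existence for large $n$. The smallest counterexample for goods is now known to have $n+\Theta(\log n)$ items \cite{EGimposs,feige}.

\subsection{Organization}

Section \ref{sec:pre} contains definitions and two reductions. Section \ref{sec:exist} proves the existence statements in Theorems \ref{thm:main}--\ref{thm:chores}, and Section \ref{sec:non} constructs the counterexamples. Section \ref{sec:disc} lists open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

An \emph{instance} $I$ consists of a set $[n]$ of agents, a set $\M$ of $m$ items, and an additive function $u_i$ from the subsets of $\M$ to $\R$ for each agent $i$. An \emph{allocation} is a partition $(\pi_1,\dots,\pi_n)$ of $\M$ into \emph{bundles}, where agent $i$ receives $\pi_i$. Bundles of a partition may be empty. We write $\one_A$ for the indicator vector of a set $A$.

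\subsection{Ordinal Maximin Share Allocations}

The \emph{1-out-of-$d$ share} of agent $i$ is
$$
\mu_i^d=\max_{(P_1,\dots,P_d)} \min_{k \in [d]} u_i(P_k),
$$
where the maximum is over partitions of $\M$ into $d$ bundles. The \emph{MMS guarantee} of $i$ is $\mu_i^n$. An allocation $\pi$ is \emph{1-out-of-$d$ MMS} if $u_i(\pi_i) \geq \mu_i^d$ for all $i$.

We use two known results. An instance has \emph{same-order preference} (SOP) if one ordering of the items is non-increasing in utility for every agent. Sorting each agent's item utilities turns $I$ into an SOP instance $I^{\text{SOP}}$ with the same shares.

\begin{proposition}[\cite{BL}]\label{prop:sop}
For every allocation of $I^{\mathrm{SOP}}$, there is an allocation of $I$ that gives each agent at least as much utility.
\end{proposition}

The usual proof does not depend on signs: for $k=1,\dots,m$, the holder of the $k$th best item of $I^{\text{SOP}}$ picks its favourite remaining item of $I$.

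\begin{proposition}[{\cite[Theorem 2]{hsu}}]\label{prop:eight}
Every instance with three agents and at most eight items admits a 1-out-of-3 MMS allocation.
\end{proposition}

\subsection{Types of Agents}

Agent $i$ is \emph{non-negative} if $\mu_i^n \geq 0$. Since bundles may be empty, this is equivalent to $u_i(\M) \geq 0$. An instance is \emph{$d$-positive} if $\mu_i^d>0$ for all $i$. The mimicking argument of Hsu \cite{hsu} reduces our problem to such instances.

\begin{proposition}\label{prop:mimic}
Suppose $I$ contains a non-negative agent and admits no 1-out-of-$d$ MMS allocation. Then some $d$-positive instance with the same agents and items, whose utility functions all occur in $I$, admits none either.
\end{proposition}
\begin{proof}
Some agent $i$ has $\mu_i^d>0$, as otherwise we could give all items to a non-negative agent. Replace $u_j$ by $u_i$ for each $j$ with $\mu_j^d \leq 0$. Suppose the new instance has a 1-out-of-$d$ MMS allocation. The bundles of the modified agents have positive utility under $u_i$. Moving them all to agent $i$ gives a 1-out-of-$d$ MMS allocation of $I$, a contradiction.
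\end{proof}

When proving existence, we may thus scale the utilities so that $\mu_i^d=1$ for all $i$. We call such an instance \emph{normalized}, and say that a set $B$ \emph{satisfies} $i$ if $u_i(B) \geq 1$. For each $i$, we fix a partition $\pi^i$ of $\M$ into $d$ bundles that satisfy $i$. These bundles are nonempty, and $u_i(\M) \geq d$.

A \emph{$d$-obstruction} is a $d$-positive instance in which no allocation gives every agent positive utility. Merging bundles shows that it is also a $d'$-obstruction for all $d' \leq d$. Hence, a $d$-obstruction with $n$ agents and at most $m$ items proves that $D(n,m)>d$.

\subsection{A Reduction Rule}

Let $I$ be normalized and $d \geq n$. Suppose that $h \leq n-2$ agents have received disjoint bundles, and call the other $r=n-h$ agents \emph{remaining}. This partial allocation is \emph{safe} if each allocated bundle satisfies its recipient and satisfies no remaining agent. The empty partial allocation is safe. The following lemma is the lone divider step \cite{kuhn,AS}, with one bundle withheld as in \cite{hummel,hsu}.

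\begin{lemma}\label{lem:step}
Consider a safe partial allocation with $r$ remaining agents. Suppose the unallocated items are partitioned into bundles $C_1,\dots,C_r$ that all satisfy one remaining agent $i$. Then $I$ admits a 1-out-of-$d$ MMS allocation, or we can obtain a larger safe partial allocation by allocating some of $C_1,\dots,C_{r-1}$.
\end{lemma}
\begin{proof}
Join each $C_k$ to the remaining agents that it satisfies. A perfect matching completes the allocation, so suppose there is none. By Hall's theorem, there is an inclusion-minimal set $Y$ of bundles whose neighbourhood satisfies $|N(Y)|<|Y|$.

Every bundle is joined to $i$, so $|Y| \geq 2$. Each remaining agent values the unallocated items at $d-h \geq r$ or more, and so is joined to some bundle. Hence $|Y| \leq r-1$.

Obtain $Y'$ from $Y$ by deleting $C_r$ if it is present, and any bundle otherwise. By minimality and Hall's theorem, $Y'$ can be matched into $N(Y')$. Since $|N(Y')| \leq |N(Y)| \leq |Y'|$, this matching covers $N(Y')$. It allocates between 1 and $r-2$ bundles, none of which satisfies an unmatched remaining agent.
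\end{proof}

\section{Existence of Ordinal MMS Allocations}\label{sec:exist}

\subsection{$I$ contains few items}

An allocated bundle of size $s$ meets at most $s$ bundles of any partition. We always let the agent with the smallest bundles act as the divider. Roughly speaking, an agent can then lose many bundles in one step only if those bundles are large.

\begin{theorem}\label{thm:upper}
Let $d \geq n \geq 3$. If $I$ contains a non-negative agent and
$$
m<d+\frac{(d-n+2)^2}{n-2},
$$
then $I$ admits a 1-out-of-$d$ MMS allocation.
\end{theorem}
\begin{proof}
Suppose not, and assume by Proposition \ref{prop:mimic} that $I$ is normalized. We grow a safe partial allocation in rounds. Call a bundle of $\pi^i$ \emph{intact} if none of its items has been allocated.

A round is possible if some remaining agent has at least $r-1$ intact bundles. Among such agents, choose the agent $i$ whose $(r-1)$th smallest intact bundle has the fewest items. Let $C_1,\dots,C_{r-1}$ be its $r-1$ smallest intact bundles, and let $C_r$ consist of all other unallocated items. The set $C_r$ is obtained from the union of $d-r+1$ bundles of $\pi^i$ by removing $h$ sets that do not satisfy $i$. Thus
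$$
u_i(C_r) \geq (d-r+1)-h=d-n+1 \geq 1,
$$
and Lemma \ref{lem:step} extends the partial allocation.

Continue until no round is possible. Let $B_1,\dots,B_h$ be the allocated bundles in order of allocation, where $h \leq n-2$. Fix an agent $j$ who still remains, and let $x_1 \leq \dots \leq x_d$ be the sizes of the bundles of $\pi^j$. For $0 \leq t \leq h$, put
$$
p_t=n-1+\sum_{s=1}^t (|B_s|-1).
$$
The bundles $B_1,\dots,B_t$ contain $p_t-(n-t-1)$ items in total, so they meet at most that many bundles of $\pi^j$. This gives the following fact.
\begin{itemize}
\item[$(\ast)$] If $p_t \leq d$, then after $B_1,\dots,B_t$ are allocated, agent $j$ has at least $n-t-1$ intact bundles of size at most $x_{p_t}$.
\end{itemize}

No round is possible at the end, so $(\ast)$ gives $p_h>d$. Hence each integer $p$ with $n-1 \leq p \leq d$ satisfies $p_{t-1} \leq p<p_t$ for a unique $t \in [h]$. We assign $p$ to this $t$, and let $y_t$ be the number of integers assigned to $t$. Then $y_t \leq |B_t|-1$ and $\sum_t y_t=d-n+2$.

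Suppose $p$ is assigned to $t$. The round that allocated $B_t$ began with $t_0 \leq t-1$ allocated bundles, and $p_{t_0} \leq p \leq d$. By $(\ast)$ and the choice of the divider in that round, $|B_t| \leq x_{p_{t_0}} \leq x_p$. Therefore $x_p-1 \geq y_t$. By the Cauchy--Schwarz inequality,
$$
m-d=\sum_{p=1}^d (x_p-1) \geq \sum_{t=1}^h y_t^2 \geq \frac{(d-n+2)^2}{n-2},
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Put $b=n-2$ and $d=\lceil \sqrt{bm}+b/2 \rceil$, so that $d<\sqrt{bm}+n/2$. Since $\sqrt{bm} \geq \sqrt{n(n-2)}>n/2$, we have $d \geq n$. Moreover,
$$
bd+(d-b)^2=(d-b/2)^2+3b^2/4>bm,
$$
so Theorem \ref{thm:upper} applies.
\end{proof}

\subsection{$I$ contains three agents}

We first show that in a counterexample, the disjointness graph of two partitions has at most one edge. For $d=3$, this is due to Hsu \cite{hsu}.

\begin{lemma}\label{lem:cross}
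Let $d \geq 3$, and let $I$ be a normalized 3-agent instance with no 1-out-of-$d$ MMS allocation. Then each $\pi^i$ has a bundle $S_i$ with the following properties, where we call $S_i$ \emph{special} and the other bundles of $\pi^i$ \emph{ordinary}.
\begin{enumerate}
\item For each $j \neq i$, the only bundle of $\pi^i$ that satisfies $j$ is $S_i$.
\item For each $j \neq i$, every ordinary bundle of $\pi^i$ meets every bundle of $\pi^j$.
\end{enumerate}
In particular, $m \geq d^2-1$.
\end{lemma}
\begin{proof}
(1): Each agent is satisfied by some bundle of $\pi^i$, as it values $\M$ at $d$ or more. If the two agents other than $i$ could take distinct satisfying bundles of $\pi^i$, then $i$ could take the other $d-2 \geq 1$ bundles. So each of them is satisfied by exactly one bundle, and it is the same bundle for both.

(2): Suppose an ordinary bundle $B$ of $\pi^i$ is disjoint from a bundle $C$ of $\pi^j$. Let $k$ be the third agent, and give $B$ to $i$. If $C$ is ordinary, give $C$ to $j$ and the other items to $k$. By (1), agent $k$ gets more than $d-2 \geq 1$. If $C=S_j$, give $C$ to $k$ and the other items to $j$, who gets more than $(d-1)-1 \geq 1$. In both cases all agents are satisfied, a contradiction.

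Thus, among the $d^2$ intersections of a bundle of $\pi^1$ with a bundle of $\pi^2$, only $S_1 \cap S_2$ can be empty.
\end{proof}

We view a \emph{Latin square} of order $d$ as a set of $d^2$ triples of labels from a $d$-element set, such that any two coordinates take each pair of labels exactly once.

\begin{proposition}\label{prop:fifteen}
Every 3-agent instance with at most 15 items and a non-negative agent admits a 1-out-of-4 MMS allocation.
\end{proposition}
\begin{proof}
Suppose $I$ is a normalized counterexample. Describe each item by the triple of bundles of $\pi^1,\pi^2,\pi^3$ that contain it. By Lemma \ref{lem:cross}, we have $m=15$, and these triples together with $(S_1,S_2,S_3)$ form a Latin square of order 4.

Up to relabelling each coordinate, every Latin square of order 4 is the addition table of $G=\Z_4$ or $G=\Z_2^2$ \cite{KD}. After translating the labels, we may therefore assume that the items are the triples $(x,y,x+y)$ with $(x,y) \in G^2 \setminus \{(0,0)\}$, and that the special bundles have label 0.

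Fix a surjective homomorphism $\chi \colon G \to \Z_2$. Let $T_1,T_2,T_3$ be the sets of items for which $(\chi(x),\chi(y))$ equals $(0,1)$, $(1,0)$, $(1,1)$, respectively. Whenever $\{i,j,k\}=[3]$, the set $T_j \cup T_k$ is a union of two ordinary bundles of $\pi^i$. So each agent $i$ can choose a set $T_j$ with $j \neq i$ that satisfies it. The three choices are not all equal, and we give two agents their distinct choices.

The allocated items form two ordinary bundles of some $\pi^i$. The other items are worth at least 2 to agent $i$, and more than $4-2$ to each other agent by Lemma \ref{lem:cross}(1). They therefore satisfy the third agent, a contradiction.
\end{proof}

The existence part of Theorem \ref{thm:three} follows from Proposition \ref{prop:eight} for $d=3$, from Proposition \ref{prop:fifteen} for $d=4$, and from Proposition \ref{prop:mimic} and Lemma \ref{lem:cross} for $d \geq 5$.

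\subsection{$I$ contains few chores}

We combine Lemma \ref{lem:step} with bag filling, keeping the negative items in the withheld bundle.

\begin{proof}[Proof of the existence part of Theorem \ref{thm:chores}]
Let $d=c+2n-3$, and suppose $I$ is a counterexample. By Propositions \ref{prop:sop} and \ref{prop:mimic}, we may assume that $I$ is normalized and has SOP.

For each $i$, let $G_i$ be the union of $d-c$ bundles of $\pi^i$ that contain no item of negative utility to $i$. Define an additive function $\bar u_i \leq u_i$ by $\bar u_i(o)=\min(u_i(o),1)$ for $o \in G_i$, and $\bar u_i(o)=u_i(o)$ otherwise. Every bundle of $\pi^i$ still has value at least 1, so $\bar u_i(G_i) \geq 2n-3$ and $\bar u_i(\M) \geq d$.

Among the safe partial allocations in which no allocated item is negative for a remaining agent, take one with $h$ maximum. Let $i$ be a remaining agent with the most negative items. By SOP, no item of $G_i$ is negative for a remaining agent. Every allocated bundle $B$ has $\bar u_i(B \cap G_i) \leq \bar u_i(B)<1$. Hence the unallocated part of $G_i$ has $\bar u_i$-value at least $2n-3-h \geq 2r-3$.

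The items of $G_i$ have $\bar u_i$-values in $[0,1]$. By adding unallocated items of $G_i$ one at a time, we can thus fill $r-1$ disjoint bundles $C_1,\dots,C_{r-1}$ with $\bar u_i$-values in $[1,2)$. The set $C_r$ of all other unallocated items has
$$
u_i(C_r) \geq \bar u_i(C_r) \geq d-h-2(r-1) \geq d-2n+2 \geq 1.
$$
Lemma \ref{lem:step} now extends the partial allocation using only items of $G_i$, which contradicts the choice of $h$.
\end{proof}

\section{Non-Existence of Ordinal MMS Allocations}\label{sec:non}

In each construction, we choose the partitions $\pi^1,\dots,\pi^n$ before the utilities. Let $W \subseteq \R^{\M}$ be the span of the indicator vectors of all their bundles, and call a set $A$ \emph{balanced} if $\one_A \in W$. The next lemma lets us ignore all other sets. It abstracts the idea of perturbing a large common valuation, which is due to Kurokawa, Procaccia, and Wang \cite{KPW} and was applied to mixed manna in \cite{KMT}.

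\begin{lemma}\label{lem:force}
For any additive functions $w_1,\dots,w_n$, there are additive utility functions $u_1,\dots,u_n$ with the following properties.
\begin{enumerate}
\item $u_i(A)=w_i(A)$ for every agent $i$ and every balanced set $A$.
\item Every allocation that gives all agents positive utility consists of balanced bundles.
\end{enumerate}
Given $\nu \in W^\perp$, we can also arrange that each $u_i(o)$ has the sign of $\nu(o)$ whenever $\nu(o) \neq 0$.
\end{lemma}
\begin{proof}
For each unbalanced $A$, the vectors $v \in W^\perp$ with $v(A)=0$ form a proper subspace of $W^\perp$. Choose $v \in W^\perp$ outside these finitely many subspaces. If $\nu$ is given, choose $v$ close enough to $\nu$ to share its nonzero signs. Scale $v$ by a positive factor so that $|v(A)|>\sum_o |w_i(o)|$ for all $i$ and all unbalanced $A$, and put $u_i=v+w_i$.

Property (1) is immediate. The claim on signs holds because $\{o\}$ is unbalanced when $\nu(o) \neq 0$. For (2), note that $v(\M)=0$. So an allocation with an unbalanced bundle has a bundle $A$ with $v(A)<0$, and this bundle has negative utility for every agent.
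\end{proof}

\subsection{$I$ contains three agents}

Let $Q$ be a Latin square of order $d \geq 3$ that contains $(*,*,*)$ for a distinguished label $*$, and put $Q^-=Q \setminus \{(*,*,*)\}$. Our items form a set $\M \supseteq Q^-$ of triples of labels, and $\pi^i$ groups them by their $i$th coordinate. The bundle $S_i$ of $\pi^i$ with label $*$ is \emph{special}, and all other bundles and labels are \emph{ordinary}.

We call $\M$ \emph{rigid} if the following holds: whenever functions $f,g,h$ from the labels to $\R/\Z$ satisfy $f(x)+g(y)+h(z)=0$ for all $(x,y,z) \in \M$, each of $f,g,h$ is constant.

\begin{lemma}\label{lem:classify}
If $\M$ is rigid, then every balanced set is a union of bundles of a single $\pi^i$, a disjoint union of special bundles, or the complement of a disjoint union of special bundles.
\end{lemma}
\begin{proof}
Let $A$ be balanced, and write $\one_A(x,y,z)=f(x)+g(y)+h(z)$ for real functions $f,g,h$. By rigidity, any two values of $f$ differ by an integer, and the same holds for $g$ and $h$.

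For $x \neq *$, let \emph{row} $x$ be the set of the $d$ triples of $Q^-$ with first coordinate $x$. It contains exactly
$$
d\,f(x)+\sum_y g(y)+\sum_z h(z)
$$
items of $A$. These counts are therefore congruent modulo $d$. The corresponding statements hold for the other two coordinates.

Suppose first that $f$ is not constant on the ordinary labels. The row counts lie in $[0,d]$ and are not all equal, so each is 0 or $d$. Thus $\one_A$ is constant on every row $x \neq *$. For $y \neq *$, the triples of $Q^-$ with second coordinate $y$ consist of one triple from each such row and one further triple. The counts for different $y \neq *$ thus differ by at most 1, and so they are equal. Hence $g$ is constant on the ordinary labels, and likewise so is $h$.

Since $d \geq 3$, a row $x \neq *$ contains a triple with $y,z \neq *$. It also contains one with $y=* \neq z$ and one with $z=* \neq y$. Comparing these triples shows that $g$ and $h$ are constant. So $A$ is a union of bundles of $\pi^1$. The cases in which $g$ or $h$ is not constant on the ordinary labels are symmetric.

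In the remaining case, $\one_A=\alpha_0\one_{\M}+\sum_{i=1}^3 \alpha_i \one_{S_i}$ for some reals $\alpha_0,\dots,\alpha_3$. Some item lies in no special bundle, so $\alpha_0 \in \{0,1\}$. Replacing $A$ by its complement if necessary, assume $\alpha_0=0$. Each $S_i$ has an item in no other special bundle, so $\alpha_i \in \{0,1\}$. Hence $A$ is a disjoint union of special bundles.
\end{proof}

\begin{proposition}\label{prop:rigid}
If $\M$ is rigid, then there is a 3-agent $d$-obstruction with item set $\M$.
\end{proposition}
\begin{proof}
Suppose real functions satisfy $f(x)+g(y)+h(z)=0$ on $\M$. Applying rigidity to $(tf,tg,th)$ for all real $t$ shows that $f,g,h$ are constant. So the only linear relations among the indicator vectors of the $3d$ bundles come from the fact that each partition sums to $\one_{\M}$. An additive function can therefore take any values on these bundles, provided that the three partitions have the same total.

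Let $w_j$ give value 1 to every bundle of $\pi^j$. For $i \neq j$, let it give value $d$ to $S_i$ and value 0 to the ordinary bundles of $\pi^i$. Lemma \ref{lem:force} yields a $d$-positive instance.

Suppose an allocation gives all agents positive utility, so that its bundles are balanced. The complement of a disjoint union of two or more special bundles has utility at most $d-(d+1)<0$ for every agent. By Lemma \ref{lem:classify}, each agent therefore receives a disjoint union of bundles of $\pi^1,\pi^2,\pi^3$.

The bundles used in this way partition $\M$. The special bundles do not cover $\M$, so an ordinary bundle of some $\pi^i$ is used. It meets every bundle of the other two partitions, so all bundles used belong to $\pi^i$. Both agents other than $i$ then need $S_i$, a contradiction.
\end{proof}

It remains to find small rigid sets. For $d=3$, the first set below has the pattern of partitions in the nine-item example of \cite{FST}. The second uses the classical prolongation of a Latin square along transversals \cite{KD}.

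\begin{lemma}\label{lem:examples}
There is a rigid set with $d^2$ items for every $d \geq 3$, and a rigid set with $d^2-1$ items for every $d \geq 5$.
\end{lemma}
\begin{proof}
In both parts, $f,g,h$ take values in $\R/\Z$ and sum to zero on every item.

For the first part, let $Q=\{(x,y,x+y) : x,y \in \Z_d\}$, $*=0$, and $\M=Q^- \cup \{(0,0,1)\}$. Put $F(x,y)=f(x)+g(y)+h(x+y)$, which vanishes for $(x,y) \neq (0,0)$. We have
\begin{multline*}
F(1,0)-F(0,0)-F(1,-1)+F(0,-1)\\
=F(2,-1)-F(1,-1)-F(2,-2)+F(1,-2),
\end{multline*}
because both sides equal $h(1)-2h(0)+h(-1)$. Since $d \geq 3$, this gives $F(0,0)=0$. The item $(0,0,1)$ then gives $h(1)=h(0)$. Comparing $F(x+1,-x)$ with $F(x,-x)$ shows that $f$ is constant. By symmetry $g$ is constant, and hence so is $h$.

For the second part, write $d=q+k$ with $q$ odd and $k \in \{1,2\}$. Then $q \geq 3$, and $q \geq 5$ if $k=1$. The labels are the elements of $\Z_q$ and new labels $\infty_t$ for $0 \leq t<k$. Let $Q$ consist of the following triples, for $x,y \in \Z_q$ and $0 \leq s,t<k$:
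\begin{enumerate}
\item[(a)] $(x,y,x+y)$, where $y-x \notin \{0,\dots,k-1\}$;
\item[(b)] $(x,x+t,\infty_t)$, $(x,\infty_t,2x+t)$, and $(\infty_t,x+t,2x+t)$;
\item[(c)] $(\infty_s,\infty_t,\infty_{(s+t) \bmod k})$.
\end{enumerate}
This is a Latin square because 2 is invertible modulo $q$. Take $*=\infty_0$ and $\M=Q^-$.

By (b) with $t=0$, the sums $f(x)+g(x)$, $f(x)+h(2x)$, and $g(x)+h(2x)$ do not depend on $x \in \Z_q$. Thus $\varphi(x)=f(x)-f(0)$ satisfies
$$
2\varphi(x)=0 \quad\text{and}\quad g(x)-g(0)=h(2x)-h(0)=\varphi(x).
$$

If $k=2$, the triples $(x,x+1,\infty_1)$ show that $\varphi(x+1)-\varphi(x)$ is a constant $\delta$. We have $2\delta=q\delta=0$, so $\delta=0$.

If $k=1$, the triples $(x-a,x+a,2x)$ with $a \neq 0$ show that $\varphi(x-a)+\varphi(x)+\varphi(x+a)$ does not depend on $x$. Taking $a=1$ gives $\varphi(x+3)=\varphi(x)$. Taking $a=3$, which is nonzero because $q \geq 5$, then shows that $3\varphi(x)=\varphi(x)$ is constant.

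In both cases, $f,g,h$ are constant on $\Z_q$. There is a triple of type (a) because $q>k$, so the three constants sum to zero. By (b), the functions take the same values at every $\infty_t$.
\end{proof}

Proposition \ref{prop:rigid} and Lemma \ref{lem:examples} complete the proof of Theorem \ref{thm:three}.

\subsection{$I$ contains $n$ agents}

We build the instance from $n-2$ pieces and one further item $z$. Each piece contributes many bundles to every partition, but can serve only one of the $n-1$ agents who do not receive $z$.

An \emph{$(n,s)$-gadget} is a finite set $X$ together with, for each agent $j \in [n]$, pairwise disjoint nonempty subsets $L_{j,1},\dots,L_{j,s}$ of $X$, called the \emph{lines} of $j$. A nonempty set is \emph{available} to $j$ if it is contained in the union of the lines of $j$ and its indicator vector is a linear combination of those of all $ns$ lines. We require two properties.
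\begin{enumerate}
\item[(G1)] The size of $L_{j,a}$ does not depend on $j$.
\item[(G2)] Any two sets that are available to different agents intersect.
\end{enumerate}
For example, a single item that is a line of every agent is an $(n,1)$-gadget. Discarding some agents, or all lines with some indices $a$, leaves a gadget.

\begin{proposition}\label{prop:glue}
Let $X_t$ be an $(n,s_t)$-gadget for each $t \in [n-2]$. Then there is an $n$-agent $d$-obstruction with $d=1+\sum_t s_t$ and $m=1+\sum_t |X_t|$.
\end{proposition}
\begin{proof}
Let $\M$ be the disjoint union of the gadgets and one further item $z$. Let $\pi^j$ consist of all lines of $j$ and one bundle holding all other items. Let $w_j$ be 1 on each item in a line of $j$, $m^2$ on $z$, and $-m$ on every other item. It is positive on each bundle of $\pi^j$, so Lemma \ref{lem:force} yields a $d$-positive instance.

Suppose an allocation gives all agents positive utility. Let $j$ be an agent whose bundle $A$ does not contain $z$. As $A$ is balanced, $\one_A$ is a linear combination of $\one_{\M}$ and the indicator vectors of the lines. Evaluating at $z$ shows that the coefficient of $\one_{\M}$ is zero. As $w_j(A)>0$, the set $A$ is nonempty and is contained in the union of the lines of $j$. Hence $A \cap X_t$ is available to $j$ for some $t$.

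There are $n-1$ such agents and only $n-2$ gadgets, so two of their bundles intersect by (G2). This is a contradiction.
\end{proof}

Our gadgets consist of lines in a grid. As in the three-agent case, a few extra items remove the unwanted solutions modulo 1.

\begin{lemma}\label{lem:grid}
Let $k \geq 3$, and let $q>1$ be coprime to $(k-1)!$. For every integer $\ell \geq 1$, there is a $(k^\ell,q-1)$-gadget with $\ell(q^2+k(k-2))$ items.
\end{lemma}
\begin{proof}
Note that $q \geq k$. First let $\ell=1$. The items are the points of $\Z_q^2$ and extra items $e_{j,a}$ for $j \in [k]$ and $1 \leq a \leq k-2$. Put $\lambda_j(x,y)=x+jy$. For $i \neq j$, the difference $j-i$ is invertible modulo $q$, so each level set of $\lambda_i$ meets each level set of $\lambda_j$ in exactly one point. For $1 \leq a \leq q-1$, let $L_{j,a}$ consist of $\lambda_j^{-1}(a)$, together with $e_{j,a}$ if $a \leq k-2$. Then (G1) holds.

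Suppose $\one_A=\sum_{j,a} f_j(a)\one_{L_{j,a}}$, and put $f_j(0)=0$. We claim that every $f_j$ is integer-valued. Evaluating at the extra items shows that $f_j(0),\dots,f_j(k-2)$ are integers. On $\Z_q^2$, we have
$$
\sum_{i=1}^k f_i(\lambda_i(x,y)) \equiv 0 \pmod 1.
$$
Translation by $(-i,1)$ fixes $\lambda_i$ and adds $j-i$ to $\lambda_j$. Take the difference along this translation for each $i \neq j$ in turn. This removes every term except the $j$th and gives
$$
\prod_{i \neq j}(T^{j-i}-1)f_j \equiv 0 \pmod 1,
$$
where $T$ is the shift operator $(Tf)(a)=f(a+1)$.

Since $j-i$ is invertible, $T$ is a power of $T^{j-i}$. Thus $T^{j-i}-1$ divides $T-1$ in $\Z[T]/(T^q-1)$, and so $(T-1)^{k-1}f_j \equiv 0 \pmod 1$. This is a monic recurrence of order $k-1$ with integer coefficients, and its $k-1$ initial values vanish modulo 1. The claim follows.

Summing $\one_A$ over a level set gives
$$
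|A \cap \lambda_j^{-1}(a)|=q f_j(a)+\sum_{i \neq j}\sum_{b \in \Z_q} f_i(b).
$$
If $A$ misses $\lambda_j^{-1}(0)$, then the double sum is zero, and so
\begin{equation}\label{eq:count}
|A \cap \lambda_j^{-1}(a)|=q f_j(a) \quad\text{for all } a \in \Z_q.
\end{equation}
In particular, if $A$ contains no point of $\Z_q^2$, then every $f_j$ is zero and $A$ is empty.

Now let $A$ be available to $j$. It misses $\lambda_j^{-1}(0)$ and contains a point of $\Z_q^2$. By \eqref{eq:count} and the integrality of $f_j$, it contains an entire level set of $\lambda_j$. Level sets of different agents intersect, which proves (G2).

For general $\ell$, take $\ell$ disjoint copies of this gadget and index the agents by $[k]^\ell$. Line $a$ of agent $(j_1,\dots,j_\ell)$ is the union over $t$ of the line $L_{j_t,a}$ in copy $t$. Property (G1) is inherited. Every line has equally many items in all copies, so by linearity the same is true of every available set. Therefore a set available to $(j_1,\dots,j_\ell)$ meets every copy $t$, and does so in a set available to $j_t$. Two agents differ in some coordinate, and (G2) for that copy gives the required intersection.
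\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
For $n=3$ and $m \geq 9$, Proposition \ref{prop:rigid} and Lemma \ref{lem:examples} give $D(3,m)>\lfloor\sqrt m\rfloor$, which suffices.

Let $n \geq 4$, $b=n-2$, and $P=(n-1)!$. Let $N$ be the largest integer with $N \leq \sqrt{bm}-1$ and $N \equiv b \pmod 2$. We claim that $N=q_1+\dots+q_b$, where each $q_t$ is coprime to $P$ and $q_t=N/b+O_n(1)$.

Choose $q_3,\dots,q_b$ congruent to 1 modulo $P$ and within $P$ of $N/b$. Then $N'=N-\sum_{t \geq 3}q_t$ is even. So modulo each prime divisor of $P$, including 2, some residue differs from both 0 and $N'$. By the Chinese remainder theorem, there is an integer $q_1$ within $P$ of $N/b$ such that $q_1$ and $q_2=N'-q_1$ are coprime to $P$. This proves the claim.

For large $m$, every $q_t$ exceeds 1. Apply Lemma \ref{lem:grid} to each $q_t$ with $k=n$ and $\ell=1$, and then apply Proposition \ref{prop:glue}. We obtain an $(N-n+3)$-obstruction whose number of items is
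$$
1+\sum_{t=1}^b q_t^2+bn(n-2)=\frac{N^2}{b}+O_n(1) \leq m-2\sqrt{m/b}+O_n(1).
$$
The equality uses the fact that the deviations $q_t-N/b$ sum to zero. For large $m$, this number is at most $m$. Since $N>\sqrt{bm}-3$, we conclude that $D(n,m) \geq N-n+4>\sqrt{bm}-n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
For each fixed $n$, part (2) shows that $D(n,m)/\sqrt{nm}$ is bounded away from zero. We may thus assume that $n$ is large in terms of $\varepsilon$.

Put $\ell=\lceil 3/\varepsilon \rceil$ and $y=\sqrt{m/(2\ell n)}$, so that $y \geq n^{\varepsilon/2}/\sqrt{2\ell}$. By Bertrand's postulate, there is a prime $q$ with $y/2 \leq q \leq y$. As $n$ is large, $q \geq \max(3,n^{\varepsilon/3})$, and hence $q^\ell \geq n$.

Lemma \ref{lem:grid} with $k=q$ gives, after discarding agents, an $(n,q-1)$-gadget with fewer than $2\ell q^2 \leq m/n$ items. Applying Proposition \ref{prop:glue} to $n-2$ copies of it yields
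$$
D(n,m)>(n-2)(q-1) \geq \frac{2nq}{9} \geq \frac{\sqrt{nm}}{9\sqrt{2\ell}},
$$
as required.
\end{proof}

\subsection{$I$ contains few chores}

\begin{proof}[Proof of the non-existence part of Theorem \ref{thm:chores}]
Apply Lemma \ref{lem:grid} with $k=n$, $\ell=1$, and a prime $q \geq \max(n,c)$. Discard lines to obtain an $(n,c-1)$-gadget $X$, and let $\sigma_a=|L_{j,a}|$. The point $(0,0)$ lies in no line, so $\sum_a \sigma_a<|X|$.

For each $a \in [c-1]$, add one new item $y_a$ to all of the lines $L_{1,a},\dots,L_{n,a}$. We check that the result $X'$ is again a gadget. Property (G1) is clear. The linear identity
$$
|A \cap X|=\sum_a \sigma_a \one_A(y_a)
$$
holds for every line $A$ of $X'$, and hence for every available set. So a set available to $j$ in $X'$ meets $X$, and does so in a set available to $j$ in $X$. This gives (G2).

Apply Proposition \ref{prop:glue} to $X'$ and $n-3$ single-item gadgets. This gives a $(c+n-3)$-obstruction, and it remains to control the signs of the items. Let $\nu$ be 1 on each item of $X$, $-\sigma_a$ on $y_a$, zero on the single-item gadgets, and $\sum_a \sigma_a-|X|<0$ on $z$. It vanishes on every line and on $\M$, so $\nu \in W^\perp$.

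By the last part of Lemma \ref{lem:force}, we can choose the utilities so that every agent values the items of $X$ positively and the $c$ items $y_1,\dots,y_{c-1},z$ negatively. Each single-item gadget is balanced and has utility 1 for every agent.
\end{proof}

\section{Discussion}\label{sec:disc}

For additive mixed manna with a non-negative agent, we have shown that the required number of bundles is $\sqrt{(n-2)m}$ up to an error of less than $n$, once $m$ is large in terms of $n \geq 3$. The order of growth remains $\sqrt{nm}$ down to $m=n^{1+\varepsilon}$. Below that range, our gadgets need an unbounded number of copies to tell the agents apart, and the bounds no longer match.

\begin{problem}
Is $D(n,m)=\Theta(\sqrt{nm})$ for all $m \geq n \geq 3$?
\end{problem}

The term $2n$ in Theorem \ref{thm:chores} comes from bag filling. For goods, much stronger methods give $n+o(n)$ bundles \cite{EGalmost,FG}, but it is not clear how to make them leave a remainder that some agent will accept.

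\begin{problem}
In the setting of Theorem \ref{thm:chores}, do $c+n+o(n)$ bundles always suffice?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AS} E.~Aigner-Horev and E.~Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 587:164--187, 2022.

\bibitem{BL} S.~Bouveret and M.~Lema\^itre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems}, 30(2):259--290, 2016.

\bibitem{budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{EGalmost} T.~Ezra and T.~Garbuz. Fair share allocations for almost all agents. arXiv:2609.33234, 2026.

\bibitem{EGimposs} T.~Ezra and T.~Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085, 2026.

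\bibitem{farhat} S.~Farhat. Maximin shares can require arbitrarily many extra copies. arXiv:2612.21395, 2026.

\bibitem{feige} U.~Feige. On MMS allocations with few items. arXiv:2610.06125, 2026.

\bibitem{FG} U.~Feige and V.~Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.

\bibitem{FST} U.~Feige, A.~Sapir, and L.~Tauber. A tight negative example for MMS fair allocations. In \emph{WINE}, pages 355--372, 2021.

\bibitem{HSSchores} H.~Hosseini, A.~Searns, and E.~Segal-Halevi. Ordinal maximin share approximation for chores. In \emph{AAMAS}, 2022. Full version: arXiv:2201.07424.

\bibitem{HSSgoods} H.~Hosseini, A.~Searns, and E.~Segal-Halevi. Ordinal maximin share approximation for goods. \emph{Journal of Artificial Intelligence Research}, 74, 2022.

\bibitem{hsu} K.~Hsu. Existence of MMS allocations of mixed manna. arXiv:2401.07490, 2024.

\bibitem{hummel} H.~Hummel. On lower bounds for maximin share guarantees. In \emph{IJCAI}, pages 2747--2755, 2023.

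\bibitem{KD} A.~D.~Keedwell and J.~D\'enes. \emph{Latin Squares and their Applications}. North-Holland, second edition, 2015.

\bibitem{kuhn} H.~W.~Kuhn. On games of fair division. In \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}. Princeton University Press, 1967.

\bibitem{KMT} R.~Kulkarni, R.~Mehta, and S.~Taki. Indivisible mixed manna: On the computability of MMS+PO allocations. In \emph{EC}, 2021. arXiv:2007.09133.

\bibitem{KPW} D.~Kurokawa, A.~D.~Procaccia, and J.~Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 2018.

\end{thebibliography}

\end{document}
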